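\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sA}{\mathfrak{A}}
\newcommand{\sB}{\mathfrak{B}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\rel}[2]{\mathrel{{}_{#1}{\sim}_{#2}}}
\newcommand{\loc}[3]{\langle\!\langle #1\rangle\!\rangle_{#2}^{#3}}
\newcommand{\dFO}{\textup{dFO}}
\newcommand{\eFO}[1]{\exists\textup{-}#1\textup{-Loc-dFO}}
\newcommand{\Sat}[2]{\textup{\textsc{DataSat}}(#1,#2)}
\newcommand{\NEXP}{\textup{NEXP}}
\newcommand{\NNEXP}{\textup{N2EXP}}
\newcommand{\inball}{\mathit{in}}
\newcommand{\ad}{\mathit{ad}}
\newcommand{\bit}{\mathit{bit}}

\title{Small Models for the Existential Fragments of\\
Local First-Order Logics with Data}
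\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the existential fragments of local first-order logic over
finite unordered structures with a fixed number of data values per
element. Bollig, Sangnier and Stietel proved that satisfiability is
\NEXP-complete for radius~1, is \NNEXP-complete for radius~2 with two
values, and becomes undecidable if either of the last two parameters
is increased. We give a shorter proof of this classification. Both
upper bounds come from counting the elements of a smallest model,
which cannot have many interchangeable parts. Both undecidable cases
come from one encoding of finite graphs.
\end{abstract}

\section{Introduction}

In a data logic, the elements of a structure carry values from an
infinite domain, and formulas may test these values for equality. An
element may stand for a process, for instance, and its values for an
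input and an output. With one value per element, two-variable logic is
decidable even over words \cite{BDMSS11}. With two values and no bound
on the number of variables, first-order logic is undecidable even over
unordered structures \cite{Jan53}.

Bollig, Sangnier and Stietel \cite{BSS21} proposed to allow comparisons
only within a given radius of a reference element. In \cite{BSS22},
they settled the satisfiability problem over finite structures for the
fragments in which the reference elements are quantified existentially.
For radius $r$ and $D$ values per element, the classification is as
follows. (The table includes the routine extension of their statements
to all $r,D\geq1$.)
\begin{center}
\begin{tabular}{c|ccc}
 & $D=1$ & $D=2$ & $D\geq3$\\ \hline
$r=1$ & \NEXP-complete & \NEXP-complete & \NEXP-complete\\
$r=2$ & \NEXP-complete & \NNEXP-complete & undecidable\\
$r\geq3$ & \NEXP-complete & undecidable & undecidable
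\end{tabular}
\end{center}

Most of the work in \cite{BSS22} goes into the upper bounds. For
$r=D=2$, a structure is encoded by one with a single value per element
and additional predicates. Comparisons are translated through a
five-case analysis, the valid encodings are axiomatised, and a decoding
shows that the axioms are sufficient. The bound is then imported from a
theorem of Mundhenk and Schneider on hybrid logic \cite{MS09}. A second
encoding reduces radius~1 to monadic logic. The journal version
\cite{BSS24} relies on the same external bounds.

The present paper proves the whole table, and obtains the upper bounds
directly. We take a smallest model and overwrite, with one dummy value,
everything that the reference elements do not see. We then count: if
too many elements or too many values were alike, we could delete some
of them. The signature never changes, so there is no encoding to
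axiomatise or to invert, and no external decidability result is used.
For undecidability, a single reduction from Trakhtenbrot's theorem
replaces the two reductions of \cite{BSS22}.

Several ingredients come from earlier work. From \cite{BSS22} we take,
and prove again, the description of small balls
(Lemma~\ref{lem:balls}), its consequence that at most one value per
element matters besides those of the reference elements, and the use of
a constant field or of all pairs of values to make a ball cover a
structure. A dummy value also occurs in their decoding. Our deletion
lemma is a bounded-variable form of the Tarski--Vaught argument
\cite{TV57}. Counting first the elements of a class and then the
classes is the standard way to treat one equivalence relation (compare
\cite{MS09}). Our contribution is to run this count on the models of
the local logic themselves. The complexity lower bounds follow
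\cite{BSS22} and use the same two known hardness results.

\paragraph{Outline.}
Section~\ref{sec:defs} fixes the definitions. Section~\ref{sec:dec}
treats the decidable entries of the table and Section~\ref{sec:undec}
the undecidable ones. For completeness, the appendix derives the two
known hardness results from bounded tiling.

\section{Structures and logics}\label{sec:defs}

The definitions and most of the notation are those of \cite{BSS22}.

\subsection{Data structures}

Let $\Sigma$ be a finite set of unary predicates and let $D\geq0$. A
\emph{$D$-data structure}
$\sA=(A,(P_\sigma)_{\sigma\in\Sigma},f_1,\dots,f_D)$ consists of a
finite nonempty set $A$, subsets $P_\sigma\subseteq A$ and functions
$f_j\colon A\to\N$. The \emph{labels} of $a\in A$ are the $\sigma$ with
$a\in P_\sigma$. The pair $(a,j)$ is a \emph{field} of $a$, and it
carries the \emph{value} $f_j(a)$. We put
$\Val(a)=\{f_1(a),\dots,f_D(a)\}$ and write $a\rel{i}{j}b$ when
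$f_i(a)=f_j(b)$.

An \emph{automorphism} of $\sA$ is a permutation of $A$ under which all
sets $P_\sigma$ and all relations $\rel{i}{j}$ are invariant. It need
not preserve the values themselves. For $X\subsetneq A$, we write
$\sA-X$ for the restriction of $\sA$ to $A\setminus X$.

\subsection{First-order logic}

The logic $\dFO[\Sigma,D]$ is first-order logic with the atoms
$\sigma(x)$, $x=y$ and $x\rel{i}{j}y$, where $\sigma\in\Sigma$ and
$1\leq i,j\leq D$. Its variables range over elements. For a logic
$\mathcal F$, the problem $\Sat{\mathcal F}{D}$ takes as input $\Sigma$
and a sentence of $\mathcal F[\Sigma,D]$, and asks whether some
$D$-data structure satisfies the sentence. The classes \NEXP{} and
\NNEXP{} are nondeterministic time $2^{\mathrm{poly}}$ and
$2^{2^{\mathrm{poly}}}$. Hardness refers to polynomial-time reductions.

\subsection{Views and the existential local fragment}

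Let $r,D\geq1$. The \emph{data graph} of $\sA$ has the fields as
vertices. Two fields are adjacent if they belong to the same element or
carry the same value. The \emph{ball} $B_r(a)$ is the set of fields at
distance at most $r$ from a field of $a$. The \emph{view} $\sA|_a^r$ is
obtained from $\sA$ by giving the fields outside $B_r(a)$ fresh,
pairwise distinct values. Its elements and labels are those of $\sA$.

The formulas of $\eFO{r}[\Sigma,D]$ are
\[
\phi ::= \loc{\psi}{x}{r} \mid x=y \mid \neg(x=y) \mid
\phi\vee\phi \mid \phi\wedge\phi \mid \exists x.\phi ,
\]
where $\psi$ is any formula of $\dFO[\Sigma,D]$ with no free variable
other than $x$. The \emph{modality} $\loc{\psi}{x}{r}$ has $x$ as its
free variable, and it holds at $a$ if $\sA|_a^r\models\psi(a)$. For
example, if first values are inputs and second values are outputs, then
$\exists x.\loc{\forall y.\,x\rel{1}{2}y}{x}{1}$ says that the input of
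some process is the output of all processes. When we count the
quantifiers of a formula, we include those inside modalities.

\section{Decidability results}\label{sec:dec}

We first bound the size of smallest models, and then give the matching
lower bounds.

\subsection{Preliminary results: balls and deletion}

\begin{lemma}\label{lem:balls}
A field $(b,j)$ lies in $B_1(a)$ iff $f_j(b)\in\Val(a)$. It lies in
$B_2(a)$ iff $\Val(b)\cap\Val(a)\neq\emptyset$.
\end{lemma}

\begin{proof}
The first claim is the definition of adjacency, given that the fields
of $a$ carry values in $\Val(a)$. It shows that an edge between equal
values never leaves $B_1(a)$. A second step therefore adds exactly the
remaining fields of the elements that have a field in $B_1(a)$.
\end{proof}

As a consequence, modalities of radius at most~2 can be removed without
adding quantifiers.

\begin{lemma}\label{lem:fo}
Let $r\in\{1,2\}$. A sentence $\phi\in\eFO{r}[\Sigma,D]$ with $q$
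quantifiers can be turned, in polynomial time, into an equivalent
sentence $\phi^*\in\dFO[\Sigma,D]$ with $q$ quantifiers and $q$
variables.
\end{lemma}

\begin{proof}
Give every quantifier its own variable. By Lemma~\ref{lem:balls}, the
condition $(y,j)\in B_r(x)$ is expressed by a quantifier-free formula
$\inball_j(x,y)$, namely $\bigvee_i x\rel{i}{j}y$ if $r=1$, and
$\bigvee_{i,\ell}x\rel{i}{\ell}y$ if $r=2$. Two fields agree in a view
iff they are the same field, or they both lie in the ball and agree in
the original structure. So replace each $\loc{\psi}{x}{r}$ by $\psi$,
rewriting every atom $y\rel{j}{k}z$ of $\psi$ as
\[
(y=z\wedge j=k)\ \vee\
\bigl(\inball_j(x,y)\wedge\inball_k(x,z)\wedge y\rel{j}{k}z\bigr),
\]
where $j=k$ stands for true or false.
\end{proof}

The next lemma is our only tool for shrinking a model.

\begin{lemma}\label{lem:delete}
Let $q\geq1$ and let $X_0,\dots,X_q$ be pairwise disjoint nonempty sets
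of elements of $\sA$. Suppose that, for each $i\geq1$, some
automorphism maps $X_0$ onto $X_i$ and fixes every element outside
$X_0\cup X_i$. Then $\sA$ and $\sA-X_0$ satisfy the same $\dFO$
sentences with at most $q$ variables.
\end{lemma}

\begin{proof}
We show by induction that a formula with at most $q$ variables has the
same truth value in both structures whenever its free variables denote
elements outside $X_0$. The only case needing an argument is a formula
$\exists y.\chi$ that has a witness $b\in X_0$ in $\sA$. Its free
variables denote at most $q-1$ elements, so some $X_i$ with $i\geq1$
contains none of them. The automorphism for $X_i$ fixes these elements,
and hence sends $b$ to a witness in $X_i$. By induction, this is also a
witness in $\sA-X_0$.
\end{proof}

\subsection{Small models for radius 1, and for radius 2 with two data
values}

\begin{lemma}\label{lem:small}
Suppose that $r=1$ or $r=D=2$. Every satisfiable sentence
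$\phi\in\eFO{r}[\Sigma,D]$ with $q$ quantifiers has a model with at
most $q\,2^{|\Sigma|}m^D$ elements, where
\begin{enumerate}
\item $m=qD+1$ if $r=1$;
\item $m=2q+1+q(q+1)^t$, with $t=2^{|\Sigma|+1}(2q+1)$, if $r=D=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi$ as $\exists x_1\dots\exists x_n.\theta$, where
$1\leq n\leq q$ and $\theta$ has no quantifier outside its modalities.
Take a model $\sA$ of $\phi$ with the fewest elements, and fix
$a_1,\dots,a_n$ such that $\sA\models\theta(a_1,\dots,a_n)$.

\medskip\noindent\emph{Overwriting unseen values.}
Let $C=\Val(a_1)\cup\dots\cup\Val(a_n)$ and choose a number
$d_0\notin C$. Write $d_0$ into every field that lies in none of the
balls $B_r(a_p)$. No occurrence of a value of $C$ is removed or
created, so by Lemma~\ref{lem:balls} these balls do not change. Nor do
the values inside them. The views of $a_1,\dots,a_n$ thus stay the
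same, up to the choice of fresh values, and the new structure is again
a smallest model of $\phi$. We still call it $\sA$. By
Lemma~\ref{lem:fo} and minimality,
\begin{equation}\label{eq:min}
\text{$\sA$ has no sets $X_0,\dots,X_q$ as in Lemma~\ref{lem:delete}.}
\end{equation}
Put $K=C\cup\{d_0\}$, so that $|K|\leq qD+1$.

\medskip\noindent\emph{Counting elements.}
Swapping two elements that have the same labels and the same tuple of
values is an automorphism. By \eqref{eq:min}, applied to singletons,
\begin{equation}\label{eq:twins}
\text{at most $q$ elements have the same labels and the same tuple of
values.}
\end{equation}
It therefore suffices to show that at most $m$ values occur in $\sA$.
If $r=1$, then all values lie in $K$ by Lemma~\ref{lem:balls}, and we
are done.

\medskip\noindent\emph{Counting values.}
Let $r=D=2$. For each value $d\notin K$ that occurs in $\sA$, let $Y_d$
be the set of elements carrying $d$. Such an element has a field in
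some ball $B_2(a_p)$, as it would otherwise have been overwritten. By
Lemma~\ref{lem:balls}, its other value lies in $C$. In particular, the
sets $Y_d$ are pairwise disjoint.

The \emph{type} of an element of $Y_d$ consists of its labels, the
index of the field carrying $d$, and its other value. There are at most
$t$ types. The \emph{profile} of $d$ records how many elements of each
type $Y_d$ contains. By \eqref{eq:twins} these numbers are at most $q$,
so there are at most $(q+1)^t$ profiles.

Suppose that $d\neq e$ have the same profile. Let $\pi$ exchange $Y_d$
and $Y_e$ along a type-preserving bijection and fix all other elements.
Then $\pi$ preserves labels, and $f_j\circ\pi=\tau\circ f_j$ for
$j=1,2$, where $\tau$ is the transposition of $d$ and $e$. Hence $\pi$
is an automorphism. By \eqref{eq:min}, at most $q$ values have any
given profile. So at most $|K|+q(q+1)^t\leq m$ values occur in $\sA$.
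\end{proof}

To decide satisfiability, let $M$ be the bound of
Lemma~\ref{lem:small}. Guess a structure with at most $M$ elements and
with values in $\{1,\dots,DM\}$, and evaluate $\phi^*$ on it by
exhaustive search. This takes time polynomial in $M^q$ and the input
size. The number $M^q$ is at most exponential in a polynomial of the
input size if $r=1$, and at most doubly exponential if $r=D=2$. Hence
$\Sat{\eFO{1}}{D}$ is in \NEXP{} and $\Sat{\eFO{2}}{2}$ is in \NNEXP.
For $D=1$, Lemma~\ref{lem:balls} gives $B_2(a)=B_1(a)$, so every radius
defines the same views as radius~1.

\subsection{Matching lower bounds}

We use the following known results on monadic logic \cite{Lew80,EVW02}
and on one equivalence relation (\cite{MS09}, where the language is
hybrid logic). A proof is given in the appendix.

\begin{theorem}\label{thm:known}
$\Sat{\dFO}{0}$ is \NEXP-hard, and $\Sat{\dFO}{1}$ is \NNEXP-hard.
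\end{theorem}

\begin{lemma}\label{lem:pad}
Let $D'<D$, and suppose that $D'=0$ or $r\geq2$. A sentence
$\psi\in\dFO[\Sigma,D']$ is satisfiable iff
$\exists x.\loc{\psi}{x}{r}$ is satisfiable over $D$-data structures.
\end{lemma}

\begin{proof}
A view satisfying $\psi$ gives a model of $\psi$ when its last $D-D'$
fields are dropped. Conversely, extend each element of a model of
$\psi$ by $D-D'$ fields with value $0$. By Lemma~\ref{lem:balls}, every
ball of radius $r$ contains all fields. So every view is the whole
structure, and satisfies $\psi$.
\end{proof}

Taking $D'=1$ and $D'=0$, respectively, we match the two upper bounds.

\begin{theorem}\label{thm:r2}
$\Sat{\eFO{2}}{2}$ is \NNEXP-complete.
\end{theorem}

\begin{theorem}\label{thm:r1}
Let $r,D\geq1$. If $r=1$ or $D=1$, then $\Sat{\eFO{r}}{D}$ is
\NEXP-complete.
\end{theorem}

\section{Undecidability results}\label{sec:undec}

The remaining cases are $r\geq3$, $D\geq2$ and $r\geq2$, $D\geq3$. We
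treat them together, using Trakhtenbrot's theorem: it is undecidable
whether a first-order sentence over one binary relation $E$ has a
finite nonempty model (\cite{Tra50}; see \cite{KL21} for a proof with
this signature).

Let $\chi$ be such a sentence and let $\Sigma=\{\mathsf{edge}\}$.
Define $\chi'\in\dFO[\Sigma,D]$ by replacing each atom $y=z$ of $\chi$
with $y\rel{1}{1}z$, and each atom $E(y,z)$ with
\[
\exists u.\,\bigl(\mathsf{edge}(u)\wedge u\rel{1}{1}y\wedge
u\rel{2}{1}z\bigr),
\]
where $u$ is a new variable.

\begin{lemma}\label{lem:graphs}
For $r$ and $D$ as above, $\chi$ has a finite nonempty model iff
$\exists x.\loc{\chi'}{x}{r}$ is satisfiable over $D$-data structures.
\end{lemma}

\begin{proof}
Every $D$-data structure $\sB$ defines a finite nonempty directed graph
$G(\sB)$. Its vertices are the first values of the elements of $\sB$. A
pair $(d,e)$ of vertices is an edge if some element labelled
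$\mathsf{edge}$ has first value $d$ and second value $e$. Letting an
element $b$ stand for the vertex $f_1(b)$, an induction on formulas
gives $\sB\models\chi'$ iff $G(\sB)\models\chi$. Applied to a view,
this proves the implication from right to left.

Conversely, let $(V,E)$ be a finite nonempty model of $\chi$ with
$V\subseteq\N$. Let $\sA$ have universe $V\times V$, with
$P_{\mathsf{edge}}=E$, with the two projections as $f_1$ and $f_2$, and
with $f_j=0$ for $j\geq3$. Then $G(\sA)=(V,E)$, so $\sA\models\chi'$.
Fix an element $a$. If $D\geq3$, all elements share the value $0$, so
$B_2(a)$ contains every field. If $D=2$, any field $(b,j)$ is reached
by the path $(a,1),(c,1),(c,2),(b,j)$, where $c=(f_1(a),f_j(b))$, so
$B_3(a)$ contains every field. In both cases $\sA|_a^r=\sA$, and
therefore $\sA\models\exists x.\loc{\chi'}{x}{r}$.
\end{proof}

\begin{theorem}\label{thm:undec}
$\Sat{\eFO{r}}{D}$ is undecidable if $r\geq3$ and $D\geq2$, and also if
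$r\geq2$ and $D\geq3$.
\end{theorem}

\begin{remark}
In \cite{BSS24}, a view keeps only the elements that have a field in
the ball. With all relations $\rel{i}{j}$ available,
Theorems~\ref{thm:r2}--\ref{thm:undec} also hold for this definition.
The only change in the proofs is in Lemma~\ref{lem:fo}, where each
quantifier of $\psi$ over a variable $y$ must be relativised to
$\bigvee_j\inball_j(x,y)$.
\end{remark}

\appendix

\section{Hardness with 0 and 1 data values}

We prove Theorem~\ref{thm:known} by the usual encoding of a torus with
binary counters (see, for example, \cite{BGG97,Tob00}). No novelty is
claimed for this argument.

A tiling instance consists of a finite set $T$ of tiles, relations
$R_1,R_2\subseteq T\times T$ and a nonempty word
$w_0\dots w_{n-1}$ over $T$. Put $e_1=(1,0)$ and $e_2=(0,1)$. An
\emph{$N$-tiling} is a map $g\colon\Z_N^2\to T$ such that $g(i,0)=w_i$
for $i<n$, and $(g(p),g(p+e_c))\in R_c$ for all $p\in\Z_N^2$ and
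$c\in\{1,2\}$. Deciding whether an $N$-tiling exists is \NEXP-hard for
$N=2^n$ and \NNEXP-hard for $N=2^{2^n}$. Both facts are standard
consequences of \cite[Theorem~6.1.2]{BGG97}.

In each of the two cases we shall assign a \emph{position} in $\Z_N^2$
to every element. We shall also construct, in polynomial time, a
sentence $\alpha$ and formulas $S_1,S_2$ such that:
\begin{itemize}
\item in models of $\alpha$, the formula $S_c(x,y)$ holds iff the
position of $y$ is that of $x$ plus $e_c$;
\item in some model of $\alpha$, every position occurs.
\end{itemize}
Given these, use the tiles as additional unary predicates. Take the
conjunction of $\alpha$, of a sentence saying that every element has
exactly one tile, and of
\begin{gather*}
\bigwedge_{c=1,2}\Bigl(\forall x\exists y.\,S_c(x,y)\Bigr)\ \wedge\
\bigwedge_{c=1,2}\forall x\forall y.\Bigl(S_c(x,y)\Rightarrow
\bigvee_{(t,t')\in R_c}\bigl(t(x)\wedge t'(y)\bigr)\Bigr),\\
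\exists x_0\dots\exists x_{n-1}.\Bigl(\bigwedge_{i<n}w_i(x_i)\wedge
\bigwedge_{i<n-1}S_1(x_i,x_{i+1})\Bigr).
\end{gather*}
In a model of this conjunction every position occurs, and the witnesses
$x_i$ have distinct positions because $n\leq N$. Choose one element for
each position, including these witnesses. Their tiles form an
$N$-tiling once the position of $x_0$ is translated to the origin.
Conversely, given an $N$-tiling, take a model of $\alpha$ in which
every position occurs and label each element with the tile at its
position. This satisfies the conjunction.

To define $S_c$, recall that adding $1$ modulo a power of two flips a
bit exactly when all lower bits are $1$.

\paragraph{No data value, $N=2^n$.}
Use $2n$ unary predicates for the bits of the two coordinates. Then
$S_c$ is a quantifier-free formula of polynomial size, and $\alpha$ is
any valid sentence.

\paragraph{One data value, $N=2^{2^n}$.}
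Use $n$ unary predicates to give each element $u$ an \emph{address}
$\ad(u)\in\{0,\dots,2^n-1\}$. Equality, order and successor modulo
$2^n$ on addresses have quantifier-free definitions of polynomial size.
Let $\alpha$ be $\forall u\exists v.\ \ad(v)\equiv\ad(u)+1\pmod{2^n}$,
which says that all addresses occur. With two more predicates
$U_1,U_2$, put
\[
\bit_c(x,u):=\exists z.\,\bigl(z\rel{1}{1}x\wedge U_c(z)\wedge
\ad(z)=\ad(u)\bigr).
\]
Bit number $\ad(u)$ of the $c$-th coordinate of $x$ is defined to be
$1$ iff $\bit_c(x,u)$ holds. Writing $\oplus$ for exclusive or, we let
$S_c(x,y)$ be
\begin{multline*}
\forall u.\Bigl[\bigl(\bit_{3-c}(x,u)\Leftrightarrow
\bit_{3-c}(y,u)\bigr)\ \wedge\\
\Bigl(\bigl(\bit_c(x,u)\oplus\bit_c(y,u)\bigr)\Leftrightarrow
\forall v.\bigl(\ad(v)<\ad(u)\Rightarrow\bit_c(x,v)\bigr)\Bigr)\Bigr].
\end{multline*}
To realise all positions, choose a separate value for each
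$p\in\Z_N^2$. Give this value to $2^n$ elements, one for each address,
and label them with $U_1$ and $U_2$ according to the bits of $p$. This
proves Theorem~\ref{thm:known}.

\end{document}
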